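\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}

\title[Normal approximation of deep perceptron networks]{Normal approximation of deep random perceptron networks: the exact exponent in the uniform norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider fully connected random Gaussian neural networks with the perceptron or the sign activation function, non-degenerate biases, univariate output and a fixed number $L\ge2$ of hidden layers of width $n$. We regard the output as a random function on $[0,1]^d$. Up to logarithmic factors, its Wasserstein distance from the Gaussian limit is shown to be $n^{-\kappa}$, with $\kappa=2^{1-L}/\max\{d,2\}$, both in the uniform norm and in every $L^r$ norm. No other law of the weights gives a better exponent for this architecture. For $d\ge2$, the exponent is out of reach of couplings which leave the limit independent of the hidden layers. We attain it by a martingale embedding that reveals each neuron of the last hidden layer adaptively, along its zero set. As an application, we estimate the probability that the whole graph of the output lies in a prescribed band.
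\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A neural network (NN for short) with random biases and weights is a random function of its input. Both as a Bayesian prior and as the starting point of training it is evaluated at many inputs, so one would like to know how wide it must be for the whole function to be approximately Gaussian.

The question goes back to Neal \cite{N}, whose basic examples include networks of step units. With one hidden layer they have a Brownian limit, and further layers make the limit rougher. The spectrum and the fractal geometry of these limits are studied in \cite{BB,DMSV}. The functional central limit theorem of Hanin \cite{H}, however, excludes discontinuous activation functions, as do the quantitative versions in \cite{BGRS,FHMNP}.

Our starting point is the paper of Apollonio, De Canditiis, Franzina, Stolfi and Torrisi \cite{ADFST}, whose estimates do cover the perceptron function $\sigma(x)=\mathbf 1\{x\ge0\}$. For this function their bound at a single input is of order $n^{-1/2}$, where $n$ is the width, and it does not depend on the depth. They use their bounds to localize the output, one input at a time.

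The main contribution of the present paper is the corresponding result for all inputs at once, where the depth turns out to be decisive. Fix the input dimension $d$, the number $L\ge2$ of hidden layers and positive variances for the biases and the weights, and let all hidden layers have width $n$. We prove (see Theorem \ref{thm:main}) that the univariate output $z^{(L+1)}$ and its Gaussian limit $G$ satisfy
\[
\inf_{\text{couplings}}\E\sup_{x\in[0,1]^d}|z^{(L+1)}(x)-G(x)|=n^{-\kappa}(\log n)^{O(1)},
\qquad \kappa=\frac{2^{1-L}}{\max\{d,2\}}.
\]
Thus, up to logarithms, every additional layer squares the width needed for a given small accuracy. The lower bound holds already in the $L^1$ norm, and for an arbitrary law of the parameters. Independent Gaussian parameters therefore approximate $G$ essentially as well as parameters fitted to its sample path. We are not aware of an earlier central limit theorem in the uniform norm for deep NNs with a discontinuous activation function.

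The exponent has the following meaning. The field $G$ has Hurst index $H=2^{-L}$, and a family of functions with $P$ parameters is expected to approximate it with error at least $P^{-H/d}$. Given the hidden layers, the output is Gaussian and has only $n+1$ parameters. Comparing this conditional law with that of $G$ cannot give an exponent larger than $H/d$ (see Remark \ref{re:barrier}). For $d\ge2$ the true exponent is $2H/d$, and so the proof has to use the randomness of order $n^2$ weights.

We use the weights that enter the last hidden layer. Following the approach of Eldan, Mikulincer and Zhai \cite{EMZ} to the central limit theorem, we embed the neurons of this layer in independent martingales and show that their average quadratic variation is almost deterministic. The main new ingredient is the embedding. It proceeds from coarse to fine scales and concentrates its observations where the sign of the neuron is still in doubt. Its analysis rests on a key estimate for the zero sets of the neurons (see Theorem \ref{thm:nodal}).

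The paper is organized as follows. Section \ref{sec:prel} collects the tools. In Section \ref{sec:nn} we define the networks and discuss earlier results. Section \ref{sec:key} contains the estimate for the zero sets, and Section \ref{sec:main} the main theorem. In Section \ref{sec:loc} we turn to the localization of the output.

\section{Preliminaries}\label{sec:prel}

\subsection{Distances and notation}
For $1\le r<\infty$ let $\|\cdot\|_r$ be the norm of $L^r([0,1]^d)$, and let $\|\cdot\|_\infty$ be the supremum norm. For random functions $X,Y$ on $[0,1]^d$ and $1\le p<\infty$, we set
\[
d_{W_p}^{(r)}(X,Y):=\inf\E[\|U-V\|_r^p]^{1/p},
\]
where $(U,V)$ ranges over the couplings of $X$ and $Y$.

The width $n$ is large, and constants $c,C>0$ may depend on all the other parameters of the network. We write $a\asymp b$ if $cb\le a\le Cb$, and
\[
a\lesssim b\quad\text{if}\quad a\le(\log n)^Cb.
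\]
A quantity is \emph{negligible} if it is $O(n^{-M})$ for every $M$, uniformly in any indices involved. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We intersect polynomially many such events without comment.

Let $s_i:=2^{-i}$, and let $J$ be the largest integer with $s_J\ge n^{-1}\log^{13}n$. Let $T$ be the set of centres of the dyadic cubes of side $s_J$ in $[0,1]^d$, and let $\pi x$ be the centre of the cube containing $x$. For $0\le i\le J$, a \emph{cell} of side $s_i$ is the trace on $T$ of a dyadic cube of that side. Integrals over $T$, and $\vol$, refer to the uniform probability on $T$. The operator $E_i$ averages over the cells of side $s_i$. We put $D_0:=E_0$ and $D_i:=E_i-E_{i-1}$, so that $f=\sum_{i=0}^JD_if$ on $T$.

We use Bernstein's inequality in the following form (see \cite{Pin}). Let $\xi_1,\dots,\xi_n$ be i.i.d.\ vectors in a Hilbert space with $|\xi_1|\le b$ and $\PP(\xi_1\ne0)\le p$, where $np\ge1$. Then, w.o.p.,
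\begin{equation}\label{eq:bern}
\Big|\frac1n\sum_{k=1}^n\xi_k-\E\xi_1\Big|\le Cb\Big(\sqrt{\frac pn}\log n+\frac{\log^2n}{n}\Big)\lesssim b\sqrt{\frac pn}.
\end{equation}
Sometimes the hypotheses hold only after $\xi_1$ is set to zero on an event of negligible probability. All our variables have polynomially bounded moments, so this adds a negligible error.

\subsection{The factorization norm and Gaussian couplings}
For a finite matrix $\Delta$, let
\[
\gamma_2(\Delta):=\min\Big\{\max_x|a_x|\max_y|b_y|:\ \Delta(x,y)=\langle a_x,b_y\rangle\text{ for all }x,y\Big\},
\]
where the vectors lie in a Hilbert space. This is a norm, with the following standard properties (see e.g.\ \cite{LSS}). It is invariant under transposition and does not increase on passing to a submatrix. It is submultiplicative for the entrywise product. For a direct sum it is the maximum over the blocks, and for a covariance matrix it is the largest diagonal entry. It is at most the largest Euclidean norm of a column, and repeating rows does not change it.

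\begin{Lemma}\label{le:coupling}
The following claims hold.

\noindent$(i)$ For covariance matrices $A,A'$ on $T$, there is a centered jointly Gaussian pair $(X,Y)$ with these covariances such that $\max_x\E(X(x)-Y(x))^2\le4\gamma_2(A-A')$.

\noindent$(ii)$ Let $(N_t)_{t\le J}$ be a continuous martingale in $\R^T$ with $N_0=0$ and $\dd\langle N\rangle_t=A_t\dd t$. Let $A'_t$ be a deterministic integrable family of covariance matrices. On an enlarged space there is a continuous martingale $N'$, starting at $0$, such that $N'_J$ is Gaussian with covariance $\int_0^JA'_t\dd t$ and
\[
\max_x\langle N(x)-N'(x)\rangle_J\le4\int_0^J\gamma_2(A_t-A'_t)\dd t.
\]
\end{Lemma}

\begin{proof}
$(i)$ Take a factorization of $A-A'$ with $|a_x|^2,|b_x|^2\le\gamma_2(A-A')$, and let $\Delta_\pm$ be the Gram matrices of the vectors $(a_x\pm b_x)/2$. Symmetry gives $A+\Delta_-=A'+\Delta_+$. Hence $X+V_-$ and $Y+V_+$ have the same law, where in each sum the terms are independent Gaussian vectors and $V_\pm$ has covariance $\Delta_\pm$. Glue the two pairs, conditionally independently, along their sum. The result is jointly Gaussian, and $X-Y=V_+-V_-$.

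$(ii)$ In $(i)$ we can write $Y=UX+X'$, with $X'$ independent of $X$ and of covariance $V$, say. The matrices $U,V$ can be chosen measurably in $(A,A')$, for instance by using the admissible cross-covariance of least Euclidean norm. Put $\dd N'_t=U_t\dd N_t+V_t^{1/2}\dd\mathbf B'_t$, with an independent Brownian motion $\mathbf B'$. Then $\dd\langle N'\rangle_t=A'_t\dd t$, and $N'$ is Gaussian by L\'evy's theorem.
\end{proof}

\subsection{Empirical covariances}

\begin{Lemma}\label{le:emp}
Let $F_1,\dots,F_n$ be independent copies of a random map $F=\sum_aF^a$ from $T$ to a Euclidean space, where the number of summands is $\lesssim1$. Suppose that $F^a$ is constant on the members of a deterministic partition $\mathcal P_a$ of $T$. Suppose also that there are numbers $b_a$, $\Lambda_a$ and $p_a\ge1/n$ such that, for all $y\in T$ and all unit vectors $\xi$,
\[
|F^a(y)|^2\le b_a,\qquad\PP(F^a(y)\ne0)\le p_a,\qquad\sum_{B\in\mathcal P_a}\langle F^a(B),\xi\rangle^2\le\Lambda_a.
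\]
Put $A(x,y):=n^{-1}\sum_k\langle F_k(x),F_k(y)\rangle$. Then, for any $\theta\in[0,1/2]$, w.o.p.
\[
\gamma_2(A-\E A)\lesssim\max_a\,(p_ab_a)^{1-\theta}(\Lambda_a/n)^\theta.
\]
\end{Lemma}

\begin{proof}
It suffices to treat $A^{ac}(x,y):=n^{-1}\sum_k\langle F^a_k(x),F^c_k(y)\rangle$. By transposition we may assume $p_cb_c\le p_ab_a$. The vectors $n^{-1/2}(F^a_k(x))_{k\le n}$ have squared norm $\lesssim p_ab_a$ w.o.p., and likewise for $c$. The matrix $\E A^{ac}$ factorizes in the same way through $L^2(\PP)$. Hence $\gamma_2(A^{ac}-\E A^{ac})\lesssim p_ab_a$.

Next, for fixed $y$, the vector $(\langle F^a(B),F^c(y)\rangle)_{B\in\mathcal P_a}$ has squared norm at most $\Lambda_ab_c$, and is non-zero with probability at most $p_c$. By \eqref{eq:bern} and the bound of $\gamma_2$ by column norms,
\[
\gamma_2(A^{ac}-\E A^{ac})\lesssim(\Lambda_ap_cb_c/n)^{1/2}\le(p_ab_a)^{1/2}(\Lambda_a/n)^{1/2}.
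\]
A weighted geometric mean of the two bounds gives the claim.
\end{proof}

\section{Random perceptron networks}\label{sec:nn}

Let $\sgn:=2\cdot\mathbf 1_{[0,\infty)}-1$. A \emph{threshold function} is a function $\sigma=\sigma_0+\sigma_1\sgn$ with $\sigma_0\in\R$ and $\sigma_1>0$. The perceptron function has $\sigma_0=\sigma_1=1/2$. For $x\in[0,1]^d$, define
\[
z_i^{(1)}(x)=b_i^{(1)}+\sum_{j=1}^dW^{(1)}_{ij}x_j,\qquad
z_i^{(\ell)}(x)=b_i^{(\ell)}+\sum_{j=1}^nW_{ij}^{(\ell)}\sigma(z_j^{(\ell-1)}(x)),\quad2\le\ell\le L+1.
\]
Here $1\le i\le n$ for $\ell\le L$, and there is a single output $z^{(L+1)}$. The parameters are independent centered Gaussian variables. The biases have variance $C_b>0$. The weights have variance $C_W/d$ in the first layer and $C_W/n$ afterwards, with $C_W>0$.

Put $\nu^2:=C_b+C_W(\sigma_0^2+\sigma_1^2)$, $q:=C_W\sigma_1^2/\nu^2\in(0,1)$ and
\[
\Psi(t):=1-q+\frac{2q}\pi\arcsin t=1-\frac{2q}\pi\arccos t.
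\]
We write $\Psi^m$ for the $m$-th iterate. Both $\Psi$ and powers act entrywise on matrices indexed by $T$. Let $h_0(x)$ be the unit vector in the direction of $(\sqrt{C_b},\sqrt{C_W/d}\,x)$, and let $K_0(x,y):=\langle h_0(x),h_0(y)\rangle$. The usual covariance recursion defines the limit $G$ as the centered Gaussian field with covariance $\nu^2\Psi^L(K_0)$.

We have $1-K_0(x,y)\asymp|x-y|^2$ and $1-\Psi^m(1-t)\asymp t^{2^{-m}}$ for $t\in[0,1]$. Thus
\[
\E(G(x)-G(y))^2\asymp|x-y|^{2H},\qquad H:=2^{-L},
\]
and we take $G$ continuous. For $m\ge1$ we can write $\Psi^m(t)=\sum_{p\ge0}a^{(m)}_pt^p$, with non-negative coefficients of sum one, and
\begin{equation}\label{eq:tail}
\sum_{p\ge P}a_p^{(m)}\asymp P^{-2^{-m}},\qquad P\ge1.
\end{equation}
Indeed, $\sum_pa_p^{(m)}\min\{1,pt\}\asymp t^{2^{-m}}$. The choice $t=1/P$ gives the upper bound, whence $\sum_{p<P}pa^{(m)}_p\le CP^{1-2^{-m}}$. The choice $t=\delta/P$, with $\delta$ a small constant, then gives the lower bound.

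It is convenient to work with a \emph{normalized network}. Given independent standard Gaussian vectors $w_{\ell,k}$, let
\[
Z_{\ell,k}(x):=\langle w_{\ell,k},h_{\ell-1}(x)\rangle,\qquad
h_\ell(x):=\Big(\sqrt{1-q},\ \sqrt{q/n}\,\big(\sgn Z_{\ell,k}(x)\big)_{k\le n}\Big)\in\R^{n+1}.
\]
Its output is $Z_{L+1}:=Z_{L+1,1}$. Let $\mathcal F_\ell$ be the $\sigma$-field of its first $\ell$ layers, and let $K_\ell(x,y):=\langle h_\ell(x),h_\ell(y)\rangle$. Given $\mathcal F_{\ell-1}$, the neurons $Z_{\ell,k}$ are i.i.d.\ Gaussian fields of unit variance. Each has different signs at $x$ and $y$ with probability $\pi^{-1}\arccos K_{\ell-1}(x,y)$, and so $\E[K_\ell\,|\,\mathcal F_{\ell-1}]=\Psi(K_{\ell-1})$.

\begin{Lemma}\label{le:reduce}
The two networks can be coupled so that, w.o.p.,
\[
\sup_x|z^{(L+1)}(x)-\nu Z_{L+1}(\pi x)|\lesssim n^{-H}.
\]
Moreover, $\sup_x|G(x)-G(\pi x)|\lesssim n^{-H}$ w.o.p.
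\end{Lemma}

\begin{proof}
The second claim follows from Dudley's bound and Gaussian concentration. For the first, give both networks the same first layer. Let $\epsilon(x),\epsilon'(x)\in\{\pm1\}^n$ be their sign vectors in layer $\ell$, with coordinate averages $\bar\epsilon(x),\bar\epsilon'(x)$. Let $\eta_\ell(x)$ be the fraction of coordinates in which $\epsilon(x)$ and $\epsilon'(\pi x)$ differ.

A neuron of layer $\ell+1$ has the form $z=b+\sqrt{C_W/n}\sum_kg_k(\sigma_0+\sigma_1\epsilon_k)$, with $g$ standard Gaussian. Put $\zeta:=n^{-1/2}\sum_kg_k$, let $\zeta'$ be a fresh standard Gaussian variable, and set $g'_k:=g_k+n^{-1/2}(\zeta'-\zeta)$. Then $g'$ is standard Gaussian and independent of $\zeta$. We may therefore define the matching normalized neuron by
\[
\nu Z:=b+\sigma_0\sqrt{C_W}\,\zeta+\sigma_1\sqrt{C_W/n}\,\langle g',\epsilon'\rangle.
\]
Given the earlier layers, $z(x)-\nu Z(\pi x)$ is centered Gaussian with variance at most $C(\eta_\ell(x)+\bar\epsilon(x)^2)$. Now $|\bar\epsilon(x)|\le2\eta_\ell(x)+|\bar\epsilon'(\pi x)|$, and $\bar\epsilon'(\pi x)$ is an average of independent symmetric signs. So the variance is $\lesssim\eta_\ell(x)+1/n$ w.o.p. The signs of $z(x)$ and $Z(\pi x)$ differ with probability at most a constant times the standard deviation. By \eqref{eq:bern}, $\eta_{\ell+1}(x)\lesssim(\eta_\ell(x)+1/n)^{1/2}$ w.o.p.

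These bounds hold simultaneously for all $x$, because the grid and the hyperplanes of the first layer divide $[0,1]^d$ into polynomially many pieces. Each cube of side $s_J$ is met by $\lesssim1$ of these hyperplanes w.o.p., so $\sup_x\eta_1(x)\lesssim1/n$. By induction $\sup_x\eta_L(x)\lesssim n^{-2H}$. The variance bound for the output layer completes the proof.
\end{proof}

\subsection{Some related literature}
For the perceptron function, the polynomial that propagates errors between layers in \cite{ADFST} vanishes. Their Wasserstein bound then gives, for each $x$,
\[
d_{W_1}(z^{(L+1)}(x),G(x))\le Cn^{-1/2},
\]
with $C$ independent of $L$; see also \cite{Ce}. For a fixed finite set of inputs and continuous activation functions, rates are obtained in \cite{BT,FHMNP,Tr,CP}. Under suitable regularity and non-degeneracy assumptions, the optimal one is $1/n$.

Functional bounds for one hidden layer appear in \cite{EMS,K,CMSV}. For deep networks, the uniform norm is treated in \cite{FHMNP} when $\sigma$ is smooth. It is treated in \cite{BGRS} when $\sigma$ is Lipschitz and each layer is polynomially wider than the next. See also \cite{WAG}, where finite-dimensional bounds are turned into functional ones by discretization.

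\section{A key estimate for the zero sets}\label{sec:key}

Put $\beta_\ell:=2^{1-\ell}$. Hereon, when we condition on $\mathcal F_\ell$, we assume that the first $\ell$ layers belong to the events of overwhelming probability established for them. For a measure $\mu$ on $T$, let
\[
U_\beta(\mu):=\max_{y\in T}\int(|y-y'|+s_J)^{-\beta}\mu(\dd y').
\]

\begin{Theorem}\label{thm:nodal}
Let $1\le\ell\le L$ and $\beta=\beta_\ell$, and let $Z$ be a neuron of layer $\ell+1$. Let $\mu$ be an $\mathcal F_\ell$-measurable measure on $T$, and let $t\ge s_J^{\beta/2}$. Given $\mathcal F_\ell$, w.o.p.
\[
\mu\{y:|Z(y)|\le t\}\lesssim t\sqrt{\mu(T)U_\beta(\mu)}.
\]
\end{Theorem}

The proof is given later in this section. It follows the moment method for local times of Berman \cite{Be}. The required local non-determinism comes from bump functions in the span of one layer, which we construct by Maurey's sampling argument \cite{Pis}.

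\begin{Lemma}\label{le:metric}
W.o.p., for all $0\le\ell\le L$ and $x,y\in T$,
\[
|h_\ell(x)-h_\ell(y)|^2\asymp|x-y|^{\beta_\ell}\qquad\text{and}\qquad K_\ell(x,y)\ge c.
\]
\end{Lemma}

\begin{proof}
The case $\ell=0$ is elementary. If the claim holds for $\ell-1$, then $\arccos K_{\ell-1}(x,y)\asymp|x-y|^{\beta_\ell}$. For $x\ne y$, the number of neurons of layer $\ell$ with different signs at $x$ and $y$ is thus binomial with mean $\asymp n|x-y|^{\beta_\ell}\ge\log^{13}n$. Chernoff's bound gives the first claim. The second follows from $\Psi(K_{\ell-1})\ge1-q$ and \eqref{eq:bern}.
\end{proof}

\begin{Lemma}\label{le:bump}
Let $1\le\ell\le L$ and $\beta=\beta_\ell$. W.o.p., for every $x\in T$ and every dyadic $\tau\in[n^{-1}\log^9n,1]$, there is an $\mathcal F_\ell$-measurable vector $v$ with $|v|^2\le C\tau^{-\beta}$ such that $\langle v,h_\ell(\cdot)\rangle=\bar f+e$ on $T$, where
\[
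\bar f(x)=1,\qquad|\bar f(y)|\le C(1+|x-y|/\tau)^{-d},\qquad|e(y)|\le\log^{-3}n,
\]
and
\[
|\bar f(y)-\bar f(y')|\le C(|y-y'|/\tau)^\beta(1+|x-y|/\tau)^{-d}\qquad\text{if }|y-y'|\le\sqrt d\,\tau.
\]
\end{Lemma}

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $m:=d/\beta$. Choose a bounded function $\psi$, supported in $[-1,1]$, which is orthogonal to the polynomials of degree at most $m$ and satisfies $\int\psi\sgn=1$. Define
\[
\Theta(z):=\int\psi(t)(2\Phi(t/z)-1)\dd t\quad(z>0),\qquad\Theta(0):=1.
\]
The derivative $\Theta'(z)=-2\int\psi(zt)t\varphi(t)\dd t$ is bounded. Taylor's formula for $\Phi$ and the vanishing moments of $\psi$ then give $|\Theta(z)|+|\Theta'(z)|\le C(1+z)^{-m}$.

Put $\omega:=\tau^{-\beta}$, $\chi(t):=\omega\psi(\omega t)/\varphi(t)$ and
\begin{equation}\label{eq:bump}
f(y):=\frac1n\sum_{k=1}^n\chi(Z_{\ell,k}(x))\sgn Z_{\ell,k}(y),\qquad\bar f:=\E[f\,|\,\mathcal F_{\ell-1}],\qquad e:=f-\bar f.
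\end{equation}
Then $f=\langle v,h_\ell\rangle$ with $v=(0,(qn)^{-1/2}(\chi(Z_{\ell,k}(x)))_k)$. Each summand is bounded by $C\omega$ and is non-zero with probability at most $1/\omega$. Since $n/\omega\ge\log^9n$, the bounds on $v$ and $e$ follow from \eqref{eq:bern}.

Let $\vartheta:=\arccos K_{\ell-1}$. Conditioning on $Z_{\ell,k}(x)$ gives $\bar f(y)=\Theta(\omega\tan\vartheta(x,y))$. The angle $\vartheta$ satisfies the triangle inequality. By Lemma \ref{le:metric}, $\vartheta(x,y)\asymp|x-y|^\beta$ and $\vartheta\le\pi/2-c$. The bounds on $\bar f$ follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nodal}]
Let $k:=\lceil\log^2n\rceil$. For $y_1,\dots,y_k\in T$, put $\rho_a:=s_J+\min_{b\ne a}|y_a-y_b|$. We claim that
\begin{equation}\label{eq:kpoint}
\PP(|Z(y_a)|\le t\text{ for all }a\,|\,\mathcal F_\ell)\le\prod_{a=1}^k(\log n)^Ct\rho_a^{-\beta/2}.
\end{equation}
Points that occur more than once contribute factors at least one, and we discard them. For each remaining $a$, let $v_a$ be given by Lemma \ref{le:bump} at $y_a$, with $\tau\asymp\rho_a\log^{-3}n$. The matrix $V=(\langle v_a,h_\ell(y_b)\rangle)_{a,b}$ differs from the identity by $O(\log^{-3}n)$ in every entry, so its singular values are at least $1/2$. Let $\Sigma$ be the covariance matrix of the remaining variables $Z(y_a)$. The Cauchy--Binet formula and Hadamard's inequality give
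\[
(\det V)^2\le\det\Sigma\,\prod_a|v_a|^2.
\]
Bounding the Gaussian density by its maximum proves \eqref{eq:kpoint}.

Let $g(y,y'):=(|y-y'|+s_J)^{-\beta/2}$ and $I:=\sqrt{\mu(T)U_\beta(\mu)}$. Then
\[
\prod_a\rho_a^{-\beta/2}\le\sum_\phi\prod_ag(y_a,y_{\phi(a)}),
\]
where $\phi$ ranges over the maps of $\{1,\dots,k\}$ into itself with no fixed point. The graph of $\phi$ consists of cycles with trees attached. Integrate with respect to $\mu^{\otimes k}$, starting at the leaves. Each vertex outside the cycles contributes at most $\max_y\int g(y,\cdot)\dd\mu\le I$. A cycle of length $m\ge2$ contributes the trace of the $m$-th power of the operator with kernel $g$ on $L^2(\mu)$. This is at most $I^m$, since the Hilbert--Schmidt norm of the operator is at most $I$.

The $k$-th moment of $\mu\{|Z|\le t\}$ is therefore at most $(k(\log n)^CtI)^k$. Markov's inequality gives the claim, with failure probability $e^{-k}$.
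\end{proof}

Take for $\mu$ the restriction of $\vol$ to a cell $B$ of side $R$. Since $\beta\le1\le d$, we have $U_\beta(\mu)\lesssim R^{d-\beta}$. Hence, for every fixed $C$ and every dyadic $s\in[s_J,R]$, w.o.p.
\begin{equation}\label{eq:frost}
\vol\big(B\cap\{|Z|\le s^{\beta/2}\log^Cn\}\big)\lesssim R^d(s/R)^{\beta/2}.
\end{equation}
We say that a neuron \emph{cuts} a subset of $T$ if its sign is not constant there.

\begin{Corollary}\label{cor:cut}
Consider a neuron of layer $\ell$, $1\le\ell\le L$, conditionally on $\mathcal F_{\ell-1}$, and dyadic numbers $s_J\le s\le R\le1$. It cuts a given set of diameter $O(s)$ with probability $\lesssim s^{\beta_\ell}$. W.o.p., inside each cell of side $R$ it cuts $\lesssim(R/s)^{d-\beta_\ell}$ cells of side $s$.
\end{Corollary}

\begin{proof}
By Lemma \ref{le:metric}, w.o.p.\ the neuron has oscillation $\lesssim s^{\beta_\ell}$ on all sets of diameter $O(s)$. Its absolute value is then $\lesssim s^{\beta_\ell}$ throughout any such set that it cuts. This gives the first claim, and also the second for $\ell\ge2$, by \eqref{eq:frost}. For $\ell=1$ the zero set is a hyperplane.
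\end{proof}

\section{Normal approximation of deep perceptron networks}\label{sec:main}

The following is our main result.

\begin{Theorem}\label{thm:main}
Fix a threshold function $\sigma$, constants $C_b,C_W>0$ and integers $d\ge1$, $L\ge2$. Let $\kappa:=2^{1-L}/\max\{d,2\}$. There are $c,C>0$ such that, as $n\to\infty$:

\noindent$(i)$ There is a coupling for which, w.o.p., $\|z^{(L+1)}-G\|_\infty\le n^{-\kappa}(\log n)^C$.

\noindent$(ii)$ With probability tending to one, $\|f-G\|_1\ge cn^{-\kappa}(\log n)^{-H/d}$ for every function $f$ computed by a network of this architecture, whatever its biases and weights.

\noindent Consequently, for fixed $1\le p<\infty$, all $1\le r\le\infty$ and $n$ large,
\[
\tfrac c2\,n^{-\kappa}(\log n)^{-H/d}\le d^{(r)}_{W_p}(z^{(L+1)},G)\le2n^{-\kappa}(\log n)^C.
\]
\end{Theorem}

\begin{Remark}\label{re:barrier}
Suppose that a coupling leaves $G$ independent of the hidden layers, as happens when one compares the conditional law of the output with the law of $G$. The proof of $(ii)$, applied to the $n+1$ parameters of the output layer, shows that its error is at least $c(n\log n)^{-H/d}$ with probability tending to one. For $d\ge2$ we have $H/d=\kappa/2$.
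\end{Remark}

\begin{Remark}
For $L=1$ and $d\ge2$, Proposition \ref{pr:inner}$(i)$ and the same lower bound give the exponent $1/(2d)$. This exponent is familiar from the strong approximation of set-indexed processes \cite{Ma}. Our constants depend on $L$ and $d$, and we do not determine the optimal power of the logarithm.
\end{Remark}

\subsection{The inner layers}

\begin{Proposition}\label{pr:inner}
W.o.p., the following claims hold for matrices indexed by $T$.

\noindent$(i)$ Let $1\le\ell\le L$, $\alpha:=\beta_\ell$ and $\theta:=\min\{\alpha/d,1/2\}$. If $B$ is the union of a cell of side $R$ and the cells of that side which touch it, then
\[
\gamma_2\big((K_\ell-\Psi(K_{\ell-1}))|_{B\times B}\big)\lesssim R^\alpha(nR^\alpha)^{-\theta}.
\]
\noindent$(ii)$ If $L\ge2$, then $\gamma_2(\Psi(K_{L-1})-\Psi^L(K_0))\lesssim n^{-2\kappa}$.
\end{Proposition}

\begin{proof}
$(i)$ Condition on $\mathcal F_{\ell-1}$ and fix $x_0\in B$. For a neuron $Z$ of layer $\ell$, put $F:=(\sgn Z(x_0)\sgn Z-1)\mathbf 1_B$. On $B\times B$,
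\[
\sgn Z(x)\sgn Z(y)=1+F(x)+F(y)+F(x)F(y).
\]
Since $F=0$ unless $B$ is cut, the linear terms contribute $\lesssim(R^\alpha/n)^{1/2}$ by \eqref{eq:bern}. This is within the claimed bound.

For the last term, let $R=s_j$ and write $F=E_jF+\sum_{i>j}D_iF$. The function $D_iF$ is supported on the cut cells of side $s_{i-1}$. By Corollary \ref{cor:cut}, the summand of scale $s\le R$ satisfies the hypotheses of Lemma \ref{le:emp} with $b=4$, $p\lesssim s^\alpha$ and $\Lambda\lesssim(R/s)^{d-\alpha}$. Finally,
\[
s^{\alpha(1-\theta)}(R/s)^{(d-\alpha)\theta}n^{-\theta}=(s/R)^{\alpha-d\theta}R^\alpha(nR^\alpha)^{-\theta}\le R^\alpha(nR^\alpha)^{-\theta}.
\]

$(ii)$ Fix $1\le\ell\le L-1$ and put $A:=K_\ell$, $A':=\Psi(K_{\ell-1})$. These are covariance matrices with unit diagonal and with entries in $[0,1-c|x-y|^\alpha]$. We claim that their entrywise powers satisfy
\begin{equation}\label{eq:power}
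\gamma_2(A^p-A'^p)\lesssim\min\{1,p/n\}^\theta,\qquad p\ge1.
\end{equation}
The left side is at most $2$. Let $R$ be the least dyadic number in $[s_J,1]$ with $pR^\alpha\ge\log^2n$, or $R=1$ if there is none. If $R=s_J$, all entries of $A^p-A'^p$ are negligible.

Otherwise $R^\alpha\lesssim1/p$, and the entries between cells of side $R$ that do not touch are negligible. The other entries form $3^d$ direct sums of blocks, each block lying in some $B\times B$ as in $(i)$. Entrywise,
\[
A^p-A'^p=(A-A')\sum_{k=0}^{p-1}A^kA'^{\,p-1-k},
\]
and the second factor has $\gamma_2$ norm at most $p$. We obtain the bound $pR^\alpha(nR^\alpha)^{-\theta}\lesssim(p/n)^\theta$, which proves \eqref{eq:power}.

Let $m:=L-\ell$. Summing \eqref{eq:power} over dyadic ranges of $p$ and using \eqref{eq:tail}, we get
\[
\gamma_2\big(\Psi^m(K_\ell)-\Psi^{m+1}(K_{\ell-1})\big)\lesssim n^{-\theta}+n^{-2^{-m}}.
\]
Both $\theta$ and $2^{-m}$ are at least $\beta_{L-1}/\max\{d,2\}=2\kappa$. It remains to sum over $\ell$.
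\end{proof}

\subsection{The last hidden layer}

\begin{Proposition}\label{pr:last}
Let $L\ge2$ and $d\ge2$. Given $\mathcal F_{L-1}$, the restriction of $Z_{L+1}$ to $T$ can be coupled with a centered Gaussian vector $Y$ of covariance $\Psi(K_{L-1})$ so that $\max_T|Z_{L+1}-Y|\lesssim n^{-\kappa}$ w.o.p.
\end{Proposition}

\begin{proof}
We work conditionally on $\mathcal F_{L-1}$ and put
\[
h:=h_{L-1},\qquad\beta:=\beta_{L-1},\qquad\varepsilon:=n^{-\beta/d}=n^{-2\kappa},\qquad d':=d-\beta/2.
\]
Note that $\beta\le1$, $d\ge2\beta$ and $d'>\beta$. In view of \eqref{eq:frost}, $d'$ plays the role of the dimension of a zero set. Let $\tau_*$ be a dyadic number with $\tau_*^{d'}\asymp1/n$, so that $s_J\le\tau_*\le1$, and let $\tau_j:=\max\{s_j,\tau_*\}$. For $v\in\R^{n+1}$ we write $f_v:=\langle v,h(\cdot)\rangle$.

\smallskip
\noindent{\it Step 1: the embedding of one neuron.}
Let $\mathbf B$ be a standard Brownian motion in $\R^{n+1}$. We construct sets $S_j\subseteq T$, positive definite quadratic forms $P_j$ with inverse matrices $\Gamma_j$, and a martingale $w_t$. We write $M_t:=f_{w_t}$. Start with $S_0:=T$, $P_0(v):=|v|^2$ and $w_0:=0$.

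Suppose that we have reached time $j-1$, where $1\le j\le J$. Let $S_j$ be the union of the cells of side $s_j$ inside $S_{j-1}$ which contain a point $y$ with $|M_{j-1}(y)|\le s_j^{\beta/2}\log^2n$. Define
\begin{align*}
Q_j(f)&:=\tau_j^{-d'}\sum_{i=0}^Js_i^{-\beta}s_{i\wedge j}^{-\beta/2}\int_{S_{i\wedge j}}(D_if)^2,\\
P_j(v)&:=P_{j-1}(v)+(\tau_j/s_j)^\beta\big(|v|^2+Q_j(f_v)\big).
\end{align*}
These objects are known at time $j-1$. On $[j-1,j]$ let $\dd w_t=(\Gamma_{j-1}-\Gamma_j)^{1/2}\dd\mathbf B_t$, with the matrix square root. Do the same on $[J,J+1]$ with $\Gamma_{J+1}:=0$, and interpolate $\Gamma_t$ linearly between integer times.

For each $\xi$, the process $\exp(\mathrm i\langle\xi,w_t\rangle-\langle\xi,\Gamma_t\xi\rangle/2)$ is a bounded martingale. Hence $w_{J+1}$ is standard Gaussian, and given the past at time $t$ it is Gaussian with mean $w_t$ and covariance $\Gamma_t$. In particular, $Z:=M_{J+1}$ has the law of a neuron of layer $L$. The conditional variance of $Z(y)$ at time $t$ is $u_t(y):=\langle h(y),\Gamma_th(y)\rangle$. It decreases in $t$, and
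\begin{equation}\label{eq:dual}
u_j(y)=\max_{v\ne0}f_v(y)^2/P_j(v),\qquad j\le J.
\end{equation}
For each fixed $t$, w.o.p., for all $y,y'\in T$,
\begin{equation}\label{eq:gauss}
|Z(y)-M_t(y)|\le\sqrt{u_t(y)}\log n,\qquad|M_t(y)-M_t(y')|\le|h(y)-h(y')|\log n.
\end{equation}

\smallskip
\noindent{\it Step 2: the sets $S_j$ follow the zero set.}
Let $0\le j\le J$, $\rho:=s_j$, $\tau:=\tau_j$, and suppose $P_j(v)\le1$. Then, for $y\in S_j$ and every $i$,
\begin{equation}\label{eq:point}
(D_if_v(y))^2\le C\rho^\beta(s_i/\tau)^\beta\min\{1,\tau/s_i\}^{d'}.
\end{equation}
For $s_i\le\tau$, this follows from $|v|^2\le(\rho/\tau)^\beta$ and $|D_ih|^2\le Cs_i^\beta$. For $s_i>\tau$, we have $i<j$ and the cell of side $s_i$ containing $y$ lies in $S_i$. Its contribution to $Q_j(f_v)\le(\rho/\tau)^\beta$ gives \eqref{eq:point}. Summing square roots over $i$, and using $d'>\beta$ and \eqref{eq:dual}, we obtain
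\begin{equation}\label{eq:upper}
u_j\le Cs_j^\beta\qquad\text{on }S_j.
\end{equation}
By \eqref{eq:gauss}, \eqref{eq:upper} and the definition of $S_j$, w.o.p.
\begin{equation}\label{eq:incl}
S_j\subseteq\{|Z|\le2s_j^{\beta/2}\log^2n\},\qquad0\le j\le J.
\end{equation}
Conversely, for fixed $t\ge j$, w.o.p.
\begin{equation}\label{eq:off}
|M_t|\ge c\sqrt{u_t}\log^2n\qquad\text{outside }S_j.
\end{equation}
Indeed, if $y\in S_{i-1}\setminus S_i$ with $i\le j$, then $|M_{i-1}(y)|>s_i^{\beta/2}\log^2n$ and $u_t(y)\le u_{i-1}(y)\le Cs_i^\beta$. Now apply \eqref{eq:gauss} at the times $i-1$ and $t$.

We also have, w.o.p., for all $i$ and all $v$ with $P_j(v)\le1$,
\begin{equation}\label{eq:mean}
\int_{S_j}(D_if_v)^2\lesssim\rho^{3\beta/2}\tau^{d'}(s_i/\tau)^\beta.
\end{equation}
For $j=0$ this follows from \eqref{eq:point}, and for $i\ge j\ge1$ from the bound on $Q_j(f_v)$. For $i<j$, the function $D_if_v$ is constant on the cells of side $s_i$. By \eqref{eq:frost} and \eqref{eq:incl}, $S_j$ occupies a fraction $\lesssim(\rho/s_i)^{\beta/2}$ of each of them. Since $S_j\subseteq S_i$, the bound on $Q_j(f_v)$ applies again.

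\smallskip
\noindent{\it Step 3: the neuron is not revealed too early.}
We show that, w.o.p.,
\begin{equation}\label{eq:lower}
s_j^\beta\lesssim u_j(x)\qquad\text{for all }x\in T\text{ and }0\le j\le J.
\end{equation}
Let $f_v=\bar f+e$ be the function \eqref{eq:bump} for the layer $L-1$, the point $x$ and the scale $\tau=\tau_j$. We apply Theorem \ref{thm:nodal} to the $\mathcal F_{L-1}$-measurable measures $\bar\mu_i$ and $\mu_i$ with densities $(D_i\bar f)^2$ and $(D_ie)^2$.

By Lemma \ref{le:bump}, the density of $\bar\mu_i$ is at most $C(s_i/\tau)^\beta$ and its mass is at most $C(s_i/\tau)^\beta\tau^d$. For $s_i<\tau$ this uses the bound on the increments of $\bar f$, and for $s_i\ge\tau$ it uses $\int(D_i\bar f)^2\le\int\bar f^2\le C\tau^d$. Splitting the potential at distance $\tau$ gives $U_\beta(\bar\mu_i)\lesssim(s_i/\tau)^\beta\tau^{d-\beta}$.

Next, let $B$ be a cell of side $R\ge s_i$. By Corollary \ref{cor:cut}, $\int_B(D_i\sgn Z_{L-1,k})^2\lesssim s_i^\beta R^{d-\beta}$ w.o.p. Apply \eqref{eq:bern} in $L^2(B)$ to the sum \eqref{eq:bump}, conditionally on $\mathcal F_{L-2}$. On an event of overwhelming probability in $\mathcal F_{L-1}$, which we add to our conditioning,
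\[
\mu_i(B)\lesssim n^{-1}(s_i/\tau)^\beta R^{d-\beta}.
\]
The bound extends to $R<s_i$, because the density is constant on cells of side $s_i$. As $d\ge2\beta$, summing over dyadic distances shows that both $\mu_i(T)$ and $U_\beta(\mu_i)$ are $\lesssim n^{-1}(s_i/\tau)^\beta$.

Recall that $n^{-1}\le C\tau^{d'}$. Theorem \ref{thm:nodal} and \eqref{eq:incl} now give, w.o.p.,
\[
\int_{S_k}(D_if_v)^2\lesssim s_k^{\beta/2}(s_i/\tau)^\beta\tau^{d'}\qquad\text{for all }i,k.
\]
For $k\le j$ we have $\tau_k\ge\tau$, so $Q_k(f_v)\lesssim\tau^{-\beta}$. We also have $\tau_k/s_k\le\tau/s_j$ and $|v|^2\le C\tau^{-\beta}$. Therefore $P_j(v)\lesssim s_j^{-\beta}$. Since $f_v(x)\ge1/2$, \eqref{eq:lower} follows from \eqref{eq:dual}.

\smallskip
\noindent{\it Step 4: the quadratic variation.}
Let $\zeta$ be an independent standard Gaussian variable, known at time $0$, which serves as the outgoing weight of the neuron. For $t\le J$, the conditional expectation of $\zeta\sgn Z(y)$ is
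\[
X_t(y):=\zeta\big(2\Phi(M_t(y)/\sqrt{u_t(y)})-1\big).
\]
Fix $t\in(j,j+1)$ with $j<J$, and let $\rho:=s_j$, $\tau:=\tau_j$. By It\^o's formula, $\dd X_t(y)=\langle F(y),\dd\mathbf B_t\rangle$, where $F=g\tilde h$ with
\[
g:=\frac{2\zeta\rho^{\beta/2}}{\sqrt{u_t}}\,\varphi\Big(\frac{M_t}{\sqrt{u_t}}\Big),\qquad
\tilde h:=\rho^{-\beta/2}(\Gamma_j-\Gamma_{j+1})^{1/2}h.
\]
Let $A_t$ be the empirical covariance of $n$ independent copies of $F$, as in Lemma \ref{le:emp}. We claim that, w.o.p.,
\begin{equation}\label{eq:qv}
\gamma_2(A_t-\E A_t)\lesssim\varepsilon.
\end{equation}

Deterministically $P_J(v)\le n^C|v|^2$, so $|F|\le n^C|\zeta|$. We may thus set $F$ to zero when $|\zeta|>\log n$ or when one of the preceding estimates fails. By \eqref{eq:off}, replacing $g$ with $g\mathbf 1_{S_j}$ also causes a negligible error.

The gradient of $(m,z)\mapsto z^{-1}\varphi(m/z)$ has norm at most $Cz^{-2}$, and $|\sqrt{u_t(y)}-\sqrt{u_t(y')}|\le|h(y)-h(y')|$. Since $u_t\ge u_{j+1}$, the bounds \eqref{eq:gauss} and \eqref{eq:lower} yield
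\[
|g|\lesssim1,\qquad|g(y)-g(y')|^2\lesssim(|y-y'|/\rho)^\beta.
\]
Put $g^j:=\mathbf 1_{S_j}E_jg$, and $g^a:=\mathbf 1_{S_j}D_ag$ for $a>j$. Then $(g^a)^2\lesssim(s_a/\rho)^\beta\mathbf 1_{S_j}$ and
\[
F\mathbf 1_{S_j}=\sum_{a=j}^J\sum_{i=0}^Jg^aD_i\tilde h.
\]
The summand $(a,i)$ is constant on the cells of side $s:=\min\{s_a,s_i\}\le\rho$.

For a unit vector $\xi$, we have $\langle\tilde h,\xi\rangle=\rho^{-\beta/2}f_v$ with $v=(\Gamma_j-\Gamma_{j+1})^{1/2}\xi$. Here $P_j(v)\le1$, because $\Gamma_j-\Gamma_{j+1}\le\Gamma_j$. By \eqref{eq:point}, \eqref{eq:incl} and \eqref{eq:mean}, the summand satisfies the hypotheses of Lemma \ref{le:emp} with
\begin{gather*}
p\lesssim\rho^{\beta/2},\qquad b\lesssim(s_a/\rho)^\beta(s_i/\tau)^\beta\min\{1,\tau/s_i\}^{d'},\\
\Lambda\lesssim s^{-d}(s_a/\rho)^\beta(s_i/\tau)^\beta\rho^{\beta/2}\tau^{d'}.
\end{gather*}
Let $0\le\theta\le\beta/d$, which implies $\theta\le1/2$. Since $\tau\ge\rho$,
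\[
(s_a/\rho)^\beta\min\{1,s_i/\tau\}^\beta\le(s/\rho)^\beta\le(s/\rho)^{d\theta}.
\]
Consequently,
\begin{equation}\label{eq:atom}
(pb)^{1-\theta}(\Lambda/n)^\theta\lesssim\rho^{\beta/2-d\theta}\,(\tau^{d'}/n)^\theta\,\max\{1,s_i/\tau\}^{\beta-d'(1-\theta)}.
\end{equation}

If $\tau=\rho$, take $\theta=\beta/d$. As $s_i\le1$, the right side of \eqref{eq:atom} is at most
\[
\varepsilon\max\{\rho^{\beta(d'/d-1/2)},\rho^{d-2\beta}\}\le\varepsilon.
\]
If $\tau=\tau_*$, take $\theta=\beta/(2d)$. The first factor in \eqref{eq:atom} is then $1$, and the second is $\asymp n^{-2\theta}=\varepsilon$. The third is at most $1$, because
\[
d'(1-\theta)=d(1-\theta)^2\ge d-\beta\ge\beta.
\]
In both cases Lemma \ref{le:emp} gives \eqref{eq:qv}.

\smallskip
\noindent{\it Step 5: conclusion.}
Take $n$ independent copies of the construction, and let $N_t:=n^{-1/2}\sum_kX^k_t$. Then $N_0=0$ and $\dd\langle N\rangle_t=A_t\dd t$. The failure probability in \eqref{eq:qv} is negligible uniformly in $t$, and $A_t$ has polynomially bounded moments. Fubini's theorem and Markov's inequality thus give $\int_0^J\gamma_2(A_t-\E A_t)\dd t\lesssim\varepsilon$ w.o.p. By Lemma \ref{le:coupling}$(ii)$ and the exponential martingale inequality, there is a centered Gaussian vector $N'_J$, with the covariance of $N_J$, such that $\max_T|N_J-N'_J|\lesssim\sqrt\varepsilon$ w.o.p.

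The remainder $V:=\zeta\sgn Z-X_J$ is centered, orthogonal to $X_J$ and bounded by $2|\zeta|$. By \eqref{eq:gauss} and \eqref{eq:off}, it is negligible outside $S_J$ w.o.p. By \eqref{eq:incl}, $\PP(y\in S_J)\lesssim n^{-\beta/2}\le\varepsilon$. Hence $\E V(y)^2\lesssim\varepsilon$, and \eqref{eq:bern} gives $\max_T|n^{-1/2}\sum_kV^k|\lesssim\sqrt\varepsilon$ w.o.p. An independent centered Gaussian vector $V'$ with the covariance of $V$ also satisfies $\max_T|V'|\lesssim\sqrt\varepsilon$ w.o.p. With one more independent standard Gaussian variable $\zeta_0$, the required coupling is
\[
Z_{L+1}=\sqrt{1-q}\,\zeta_0+\sqrt q\Big(N_J+n^{-1/2}\sum_kV^k\Big),\qquad Y=\sqrt{1-q}\,\zeta_0+\sqrt q\,(N'_J+V').\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Part $(i)$]
Let $d\ge2$. Given $\mathcal F_{L-1}$, take $Y$ from Proposition \ref{pr:last}. By Proposition \ref{pr:inner}$(ii)$ and Lemma \ref{le:coupling}$(i)$, we can couple $Y$ with a Gaussian vector of covariance $\Psi^L(K_0)$, with error $\lesssim n^{-\kappa}$ on $T$ w.o.p. On the exceptional event in $\mathcal F_{L-1}$ we use the independent coupling.

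For $d=1$, Proposition \ref{pr:inner}$(i)$ with $\ell=L$ and $R=1$ gives $\gamma_2(K_L-\Psi(K_{L-1}))\lesssim n^{-\beta_L}=n^{-2\kappa}$. Combine this with Part $(ii)$ of that proposition, and apply Lemma \ref{le:coupling}$(i)$ conditionally on $\mathcal F_L$.

In both cases, $\max_T|\nu Z_{L+1}-G|\lesssim n^{-\kappa}$ w.o.p. Glue this coupling to that of Lemma \ref{le:reduce}, and extend $G$ from $T$ by its conditional law. Since $\kappa\le H$, the claim follows.
\end{proof}

\begin{proof}[Proof of Part $(ii)$]
We count sign patterns, as in \cite{BH,MR}. Let $1/s$ be an integer and $N:=s^{-d}$. For $u\in[0,s)^d$, let $x_1,\dots,x_N$ be the points of $u+s\mathbb Z^d$ in $[0,1)^d$.

We have $0\le K_0(x,y)^p\le e^{-cp|x-y|^2}$. For $p\ge Cs^{-2}$, with $C$ large, the off-diagonal entries in each row of $(K_0(x_a,x_b)^p)_{a,b}$ therefore sum to at most $1/2$. The eigenvalues of this matrix are then at least $1/2$. By \eqref{eq:tail}, the covariance of $(G(x_a))_a$ is at least $\eta^2\mathrm{Id}$, with $\eta=cs^H$. Thus we may write
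\[
G(x_a)=t_a+\eta\xi_a,
\]
where $\xi$ is a standard Gaussian vector independent of $(t_a)$.

A family of $N$ affine functions on $\R^m$ realizes at most $(3N)^m$ sign patterns. Apply this neuron by neuron. For given $(t_a)$, the vector $(\sgn(f(x_a)-t_a))_a$ takes at most $(3N)^P$ values as $f$ ranges over the networks, where $P\le Cn^2$ is the number of parameters. When $d=1$, the first layer splits the points into at most $n+1$ groups on which $f$ is constant, and we can take $P=3n+1$. So $P\le Cn^{\min\{d,2\}}$ in every case.

Choose $N\asymp n^{\min\{d,2\}}\log n$, with a large implied constant. A given pattern differs from $(\sgn\xi_a)_a$ in fewer than $N/4$ places with probability at most $e^{-N/8}$. Hence, with probability at least $1-2e^{-cN}$, all the patterns differ from it in at least $N/4$ places, and at most $N/8$ indices have $|\xi_a|\le1/10$. Where the signs differ, $|f(x_a)-G(x_a)|\ge\eta|\xi_a|$. On this event,
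\[
\frac1N\sum_a|f(x_a)-G(x_a)|\ge\frac\eta{80}\qquad\text{for every network }f.
\]
By Fubini's theorem and Markov's inequality, with probability at least $1-4e^{-cN}$ this holds for at least half of the shifts $u$. Averaging over $u$ gives $\|f-G\|_1\ge\eta/160$. Finally, $\eta\asymp N^{-H/d}\asymp n^{-\kappa}(\log n)^{-H/d}$.
\end{proof}

The bounds on $d_{W_p}^{(r)}$ follow from $(i)$ and $(ii)$, since $\|\cdot\|_1\le\|\cdot\|_r\le\|\cdot\|_\infty$ and all moments of $\|z^{(L+1)}\|_\infty$ and $\|G\|_\infty$ grow at most polynomially in $n$.

\section{Localization of the output}\label{sec:loc}

In \cite{ADFST}, the probability that the output at one input falls in a given region is estimated by the corresponding Gaussian probability. Theorem \ref{thm:main} allows one to constrain all the inputs simultaneously, with an error that does not depend on the constraints.

\begin{Corollary}
Under the assumptions of Theorem \ref{thm:main}, for $n$ large,
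\[
\sup_{a,b}\Big|\PP\big(a\le z^{(L+1)}\le b\text{ on }[0,1]^d\big)-\PP\big(a\le G\le b\text{ on }[0,1]^d\big)\Big|\le n^{-\kappa}(\log n)^C,
\]
where $a$ and $b$ range over all continuous functions on $[0,1]^d$.
\end{Corollary}

\begin{proof}
By Theorem \ref{thm:main}$(i)$ and Lemma \ref{le:reduce}, w.o.p.\ both $z^{(L+1)}$ and $G$ are uniformly within some $\delta\lesssim n^{-\kappa}$ of $G\circ\pi$. Up to a negligible error, both probabilities therefore lie between
\[
\PP(a+\delta\le G\circ\pi\le b-\delta)\qquad\text{and}\qquad\PP(a-\delta\le G\circ\pi\le b+\delta).
\]
These two events impose coordinatewise upper bounds, which differ by $2\delta$, on the Gaussian vector $(\pm G(y))_{y\in T}$. Nazarov's inequality \cite{CCK} states that a centered Gaussian vector $X$ in $\R^m$, $m\ge2$, with variances at least $\nu^2$ satisfies
\[
\PP(X\le y+t\mathbf 1)-\PP(X\le y)\le Ct\nu^{-1}\sqrt{\log m},\qquad y\in\R^m,\ t>0.
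\]
The claim follows with $t=2\delta$ and $m\le2n^d$.
\end{proof}

In particular, the probability that a random perceptron network starts within a given uniform distance of a continuous target function agrees with its Gaussian counterpart up to $n^{-\kappa}(\log n)^C$, uniformly in the target and in the distance. We do not claim that the exponent $\kappa$ is optimal for this particular class of events.

\end{document}
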